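\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bb}{\mathbb}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cl}{\mathcal}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\ent}{\mathsf{h}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Consistent Basis Pursuit Matches a Subspace Oracle:\\
Gaussian Sensing with Dithered Convex Quantizers\\ and Log-Concave Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much accuracy is lost when a low-complexity signal is estimated by convex programming from quantized Gaussian projections. We allow any subtractively dithered quantizer whose cells are the lattice translates of a convex body. This covers unsaturated scalar, greedy noise-shaping and lattice vector quantizers. Consider a fixed signal in the unit ball whose descent cone has Gaussian width $w$, and let $d\geq(1+\eta)w^2$ with $0<\eta\leq1$. We prove that, with probability at least $1-16\exp(-c\eta^2d)$, the error of Consistent Basis Pursuit (CoBP) is $O(\eta^{-5/2})$ times the best median error that \emph{any} decoder can reach for a uniformly random signal in the unit ball of a \emph{known} $d$-dimensional subspace. The constants do not depend on the quantizer. The same holds for every log-concave noise vector $\bs e$, with possibly dependent entries, if CoBP is replaced by maximum likelihood constrained by the atomic norm of the signal. We also determine the oracle error. For $d$ above a universal constant, and up to universal factors in $\rho$ and $d$, it is the solution $\rho$ of $\rho^2 I(\bs e+\rho\bs g)=d$, capped at one, where $I$ is the Fisher information and $\bs g$ is standard Gaussian. This yields the minimax error of dithered scalar quantization under Gaussian noise for sparse vectors and low-rank matrices.
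\end{abstract}

\section{Introduction}
\label{sec:intro}

Compressed Sensing (CS) recovers a structured signal from a number of random projections set by its intrinsic dimension. For Gaussian projections and convex decoders, this dimension is known precisely: it is the squared Gaussian width $w^2$ of the descent cone of the regularizer at the signal~\cite{CRPW,ALMT}. As far as exact recovery is concerned, the signal behaves as if it lay in a known subspace of dimension $w^2$. In practice the projections are quantized, and the question becomes one of accuracy.

A long-standing principle is to require \emph{consistency}: the estimate should reproduce the quantized data~\cite{GVT}. Moshtaghpour, Jacques, Cambareri, Degraux and De~Vleeschouwer~\cite{CoBP} combined this principle with atomic norm minimization in Consistent Basis Pursuit (CoBP). For $M$ dithered scalar observations they proved an error decay in $M^{-1/4}$, and they observed a decay close to $M^{-1}$. They also pointed to $\Sigma\Delta$ and vector quantizers as more efficient alternatives, which their analysis does not cover.

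Earlier and later guarantees treat one family of quantizers at a time. For dithered scalar quantization, the generalized Lasso has an error in $M^{-1/2}$~\cite{TR}, and projected gradient descent reaches the optimal $M^{-1}$ for sparse and low-rank signals, up to logarithms~\cite{CY}. Related $M^{-1}$ bounds hold for consistent sparse estimates~\cite{Jac} and for regression with uniform noise~\cite{YN}. For $\Sigma\Delta$ quantization of order $\ell$, a convex decoder reaches $M^{-\ell+1/2}$~\cite{SWY}. In each case, optimality is examined by computing an upper and a lower bound separately.

We show here that the comparison can be made once, for all dithered quantizers with convex lattice cells, without computing either bound. With Gaussian projections, CoBP is as accurate, up to a factor depending only on $\eta$, as the best decoder working in a known subspace of dimension $(1+\eta)w^2$ (Thm.~\ref{thm:oracle}). The subspace picture of noiseless CS therefore survives quantization. The proof uses only the log-concavity of the noise. It also covers noise added before quantization, provided the decoder knows its law and the atomic norm of the signal. We then show that a single scalar equation, involving a smoothed Fisher information, gives the oracle error up to universal constants (Thm.~\ref{thm:fisher}). It applies even when the noise itself has infinite Fisher information, as quantization noise does.

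Two ingredients have clear precedents. Reducing a convex estimator to a Gaussian distance is the method of Gordon's comparison theorem and its convex converse~\cite{Gordon,TOH,TAH}. Fixed points involving a smoothed Fisher information arise in the asymptotic theory of regression with independent noise entries~\cite{BBEY,BKMMZ}, and smoothed Fisher information is also used in location estimation~\cite{GLPV}. What is new, to our knowledge, is a nonasymptotic comparison with all decoders, and a two-sided formula, that hold uniformly over all log-concave noise vectors. They rest on an inequality between the size of a likelihood level set and the success probability of any decoder (Lemma~\ref{lem:packing}), and on a link between level sets and Fisher information (Lemma~\ref{lem:fisher}).

Sec.~\ref{sec:model} describes the signal model, the quantizers and the oracle. Sec.~\ref{sec:prox} proves the two theorems, and Sec.~\ref{sec:cobp} applies them to CoBP, including a guarantee that is uniform over signals. Sec.~\ref{sec:examples} works out three families of quantizers.

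\medskip
\noindent\emph{Conventions:} The Euclidean norm is $\|\cdot\|$, and $\bb B^N$, $\bb S^{N-1}$ are the unit ball and sphere of $\bb R^N$. Matrices in $\bb R^{n\times n}$ are identified with vectors of $\bb R^{n^2}$. The vectors $\bs g,\bs g'$ are standard Gaussian and independent of everything else, and a Gaussian matrix has i.i.d.\ $\cl N(0,1)$ entries. Differential entropy is written $\ent$, and $\eu$ is Euler's number. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, are universal and may change from line to line. We often use Gaussian concentration: a $1$-Lipschitz function of $\bs g$ has variance at most $1$, and each of its tails at distance $t$ from the mean has probability at most $\eu^{-t^2/2}$.

\section{Quantized Compressed Sensing with Convex Cells}
\label{sec:model}

\subsection{Low-complexity Signal Model}

The signal is $\bs x_0\in\bb B^N$, and its structure is promoted by a norm $\|\cdot\|_\sharp$. The \emph{descent cone} $\cl D(\bs x_0)$ is the closure of $\{t(\bs u-\bs x_0):t\geq0,\ \|\bs u\|_\sharp\leq\|\bs x_0\|_\sharp\}$. For a closed cone $\cl T$, not necessarily convex, we set
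\[
w(\cl T):=\bb E\max_{\bs h\in\cl T\cap\bb S^{N-1}}\scp{\bs g}{\bs h},\qquad w(\{\bs 0\}):=0 .
\]
For the $\ell_1$-norm at a $K$-sparse vector, $w(\cl D(\bs x_0))^2\lesssim K\log(\eu N/K)$. For the nuclear norm at an $n\times n$ matrix of rank $r$, $w(\cl D(\bs x_0))^2\leq6nr$~\cite{CRPW}.

\subsection{Quantized Compressed Sensing}
\label{sec:qcs}

Let $\Lambda\subset\bb R^M$ be a lattice, or a translate of one, and let $\cl V$ be a convex body whose translates by $\Lambda$ tile $\bb R^M$. The quantizer $\cl Q$ maps $\bs v$ to a point of $\Lambda$ such that $\bs v-\cl Q(\bs v)\in\cl V$. There are three standard examples.
\begin{itemize}
\item \emph{Scalar quantization}, as in~\cite{CoBP}: $\Lambda=\delta(\bb Z+\frac12)^M$ and $\cl V=[-\frac\delta2,\frac\delta2]^M$.
\item \emph{Greedy noise shaping}: the same $\Lambda$, and $\cl V=\bs H[-\frac\delta2,\frac\delta2]^M$ with $\bs H$ lower triangular with unit diagonal. The $\Sigma\Delta$ scheme of order $\ell$ has $\bs H=\bs D^\ell$, where $\bs D$ is the first difference matrix.
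\item \emph{Lattice vector quantization}: $\Lambda$ is any lattice and $\cl V$ is its Voronoi cell.
\end{itemize}
We observe
\begin{equation}
\label{eq:qcs}
\bs q=\cl Q(\bs\Phi\bs x_0+\bs n+\bs\xi).
\end{equation}
Here $\bs\Phi\in\bb R^{M\times N}$ is Gaussian, the dither $\bs\xi$ is uniform on a fundamental domain of the lattice, and $\bs n$ is either $\bs 0$ or a log-concave random vector. The three are independent, and the decoder knows $\bs\Phi$ and $\bs\xi$.

Given $\bs\Phi$ and $\bs n$, the input of $\cl Q$ is uniform modulo the lattice. Hence $\bs e_0:=\bs\Phi\bs x_0+\bs n+\bs\xi-\bs q$ is uniform on $\cl V$ and independent of $(\bs\Phi,\bs n)$. The pair $(\bs q,\bs\xi)$ can be recovered from $\bs y:=\bs q-\bs\xi$, so \eqref{eq:qcs} is equivalent to
\begin{equation}
\label{eq:lin}
\bs y=\bs\Phi\bs x_0-\bs e,\qquad \bs e=\bs e_0-\bs n .
\end{equation}
By Pr\'ekopa's theorem, $\bs e$ has a log-concave density $\varphi$, which we take upper semicontinuous. \emph{In Secs.~\ref{sec:oracle} and~\ref{sec:prox}, $\bs e$ is any random vector with such a density, independent of the sensing matrix.}

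Almost surely $\varphi(\bs e)>0$, and then
\[
\cl W(\bs e):=\{\bs v\in\bb R^M:\varphi(\bs e+\bs v)\geq\varphi(\bs e)\}
\]
is a compact convex set containing $\bs 0$. We call $\bs x_0+\bs h$ \emph{consistent} if $\bs\Phi\bs h\in\cl W(\bs e)$, that is, if it is at least as likely as $\bs x_0$. For \eqref{eq:qcs} with $\bs n=\bs 0$, we have $\cl W(\bs e)=\cl V-\bs e$, and this is the usual notion of consistency, with closed cells.

\subsection{Oracle Decoding}
\label{sec:oracle}

Our benchmark has the same noise, but the signal lies in a known subspace. Let $\bs G\in\bb R^{M\times d}$ be Gaussian and $\bs z$ be uniform on $\bb B^d$, with $\bs G,\bs z,\bs e$ independent. A \emph{$d$-dimensional decoder} is any measurable, possibly randomized, function $\hat{\bs z}$ of $(\bs G,\bs G\bs z-\bs e)$. Its computational cost is unrestricted. The \emph{oracle error} is the best median error,
\[
\varepsilon_d:=\inf\big\{s>0:\ \bb P[\|\hat{\bs z}-\bs z\|\leq s]\geq\tfrac12\ \text{for some $d$-dimensional decoder}\big\}\leq1 .
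\]
If a signal set contains the unit ball of a $d$-dimensional subspace and $s<\varepsilon_d$, then every decoder has an error above $s$ with probability at least $1/2$ for some signal of the set. Thus $\varepsilon_K$ is a lower bound for $K$-sparse vectors, and $\varepsilon_{nr}$ is one for $n\times n$ matrices of rank at most $r$.

\section{Proximity of Consistent Vectors}
\label{sec:prox}

\subsection{Comparison with the Oracle}

\begin{theorem}[Oracle inequality]
\label{thm:oracle}
Let $\bs e\in\bb R^M$ have a log-concave density, and let $\bs\Phi$ be an independent Gaussian matrix. Let $\cl T\subset\bb R^N$ be a closed cone, $\eta\in(0,1]$, and $d\geq(1+\eta)\,w(\cl T)^2$ a positive integer. With probability at least $1-16\exp(-c\eta^2d)$,
\[
\bs h\in\cl T\cap2\bb B^N,\quad \bs\Phi\bs h\in\cl W(\bs e)\qquad\Rightarrow\qquad\|\bs h\|\leq C\eta^{-5/2}\,\varepsilon_d .
\]
\end{theorem}

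Already for $\cl T=\bb R^N$, this says that every consistent reconstruction in $\bb B^N$ from a Gaussian frame competes with the best decoder in a slightly larger dimension.

The proof has two parts. We first show that, if some decoder is accurate, the consistent set can rarely contain many well-separated points. We then show that a long consistent vector in $\cl T$ forces many such points to exist in dimension $d$.

The first part uses the Pr\'ekopa--Leindler inequality~\cite{Gardner}. It states that if $t\in(0,1)$ and nonnegative measurable functions satisfy $f(t\omega+(1-t)\omega')\geq f_1(\omega)^tf_0(\omega')^{1-t}$ for all $\omega,\omega'$, then $\int f\geq(\int f_1)^t(\int f_0)^{1-t}$.

\begin{lemma}
\label{lem:packing}
Let $(\bs z,\bs y)\in\bb R^d\times\bb R^M$ have an upper semicontinuous log-concave density $p$. Let $\hat{\bs z}$ be a measurable function, $s>0$, $t\in(0,1)$, and $S:=\bb P[\|\hat{\bs z}(\bs y)-\bs z\|\leq s]$. Let $\Pi$ be the largest number of points at mutual distances greater than $2s/t$ in $\{\bs z':p(\bs z',\bs y)\geq p(\bs z,\bs y)\}$. Then
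\[
\bb E\big[(S\,\Pi)^{\beta}\big]\leq(\eu/t)^d,\qquad\beta:=(1-t)/t .
\]
\end{lemma}

\begin{proof}
For $\omega=(\bs y,\lambda)\in\bb R^{M+1}$, consider the compact convex set $\Omega_\omega:=\{\bs z:p(\bs z,\bs y)\geq\eu^{-\lambda}\}$. Let $\Pi_\omega$ be the largest number of its points at mutual distances greater than $2s/t$, and let $\Omega^s_\omega:=\Omega_\omega\cap(\hat{\bs z}(\bs y)+s\bb B^d)$. Define
\[
f(\omega):=\eu^{-\lambda}\vol\Omega_\omega,\qquad f_1(\omega):=f(\omega)\,\Pi_\omega^\beta,\qquad f_0(\omega):=\eu^{-\lambda}\vol\Omega^s_\omega .
\]
The function $\eu^{-\lambda}\mathbf 1\{\bs z\in\Omega_\omega\}$ is a probability density in $(\bs z,\bs y,\lambda)$, and its $(\bs z,\bs y)$-marginal is $p$. On its support, $\Pi_\omega\geq\Pi$. Therefore $\int f=1$, $\int f_0=S$ and $\int f_1\geq\bb E\,\Pi^\beta$.

Take $\omega,\omega'$ with $f_1(\omega)f_0(\omega')>0$, and put $\bar\omega:=t\omega+(1-t)\omega'$. By log-concavity, $\Omega_{\bar\omega}\supset t\Omega_\omega+(1-t)\Omega_{\omega'}$. We bound the volume of this set in two ways. First, it contains a translate of $t\Omega_\omega$. Second, it contains the sets $t\bs z_i+(1-t)\Omega^s_{\omega'}$, where the $\bs z_i$ are $\Pi_\omega$ separated points of $\Omega_\omega$. These sets are disjoint, because $t\|\bs z_i-\bs z_j\|>2s$ while $\Omega^s_{\omega'}$ has diameter at most $2s$. Hence
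\[
\vol\Omega_{\bar\omega}\geq t^d\vol\Omega_\omega\qquad\text{and}\qquad\vol\Omega_{\bar\omega}\geq\Pi_\omega\,(1-t)^d\vol\Omega^s_{\omega'} .
\]
The geometric mean of these bounds, with weights $t$ and $1-t$, gives
\[
f(\bar\omega)\geq\big[t^t(1-t)^{1-t}\big]^d\,f_1(\omega)^tf_0(\omega')^{1-t}.
\]
By the Pr\'ekopa--Leindler inequality, $1\geq[t^t(1-t)^{1-t}]^d\,(\bb E\,\Pi^\beta)^tS^{1-t}$. Raise this to the power $1/t$ and use $(1-t)^{-\beta}=(1+1/\beta)^\beta\leq\eu$.
\end{proof}

The second part goes through the Gaussian distance
\[
\Delta(\bs e,\rho):=\bb E_{\bs g}\dist\big(\bs g,\ \rho^{-1}\cl W(\bs e)\big),\qquad\rho>0 .
\]
We need the Gaussian min--max theorem~\cite{Gordon}, in the form of \cite[Thm.~II.1, (16) and (21)]{TOH}. Let $\bs\Gamma$ be a Gaussian matrix, let $\bs h,\bs v$ range over compact sets, and let $\psi$ be continuous. Set
\[
X=\min_{\bs h}\max_{\bs v}\ \scp{\bs v}{\bs\Gamma\bs h}+\psi(\bs h,\bs v),\qquad
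Y=\min_{\bs h}\max_{\bs v}\ \|\bs h\|\scp{\bs g}{\bs v}+\|\bs v\|\scp{\bs g'}{\bs h}+\psi(\bs h,\bs v).
\]
Then $\bb P[X<a]\leq2\,\bb P[Y\leq a]$ for all $a$. If both sets are convex and $\psi$ is convex--concave, then also $\bb P[X>a]\leq2\,\bb P[Y\geq a]$. Letting $a\downarrow0$ gives, respectively,
\begin{equation}
\label{eq:gmt}
\bb P[X\leq0]\leq2\,\bb P[Y\leq0]\qquad\text{and}\qquad\bb P[X>0]\leq2\,\bb P[Y>0].
\end{equation}

\begin{lemma}
\label{lem:gauss}
Fix $\rho>0$ and $\bs e$ with $\varphi(\bs e)>0$. Write $\Delta=\Delta(\bs e,\rho)$.
\begin{enumerate}
\item[(i)] If $\Delta>w(\cl T)$, the probability that some $\bs h\in\cl T$ satisfies $\|\bs h\|\geq\rho$ and $\bs\Phi\bs h\in\cl W(\bs e)$ is at most $4\exp(-(\Delta-w(\cl T))^2/8)$.
\item[(ii)] Let $0<\kappa\leq1/32$, $d\geq1/\kappa$ and $j=\lceil\kappa d\rceil$, and assume $\Delta\leq(1-6\kappa)\sqrt d$. Fix $\bs a\in\sqrt\kappa\rho\,\bb B^j$. With probability at least $1-4\eu^{-\kappa^2d/2}$, there is a vector $\bs h=(\bs a,\bs h')\in\rho\bb B^d$ with $\bs G\bs h\in\cl W(\bs e)$.
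\end{enumerate}
\end{lemma}

\begin{proof}
By rescaling we may take $\rho=1$. Let $\cl W=\cl W(\bs e)$ have support function $\sigma_{\cl W}$. Then $\dist(\bs x,\cl W)=\max_{\|\bs v\|\leq1}\scp{\bs v}{\bs x}-\sigma_{\cl W}(\bs v)$, and the maximum is attained at a unit vector when $\bs x\notin\cl W$.

(i) Since $\cl W$ is convex and contains $\bs 0$, the event in question is $X\leq0$, where $X:=\min_{\bs h\in\cl T\cap\bb S^{N-1}}\dist(\bs\Phi\bs h,\cl W)$. When $\bs g\notin\cl W$, the associated variable satisfies
\[
Y\geq\dist(\bs g,\cl W)-\max_{\bs h\in\cl T\cap\bb S^{N-1}}\scp{-\bs g'}{\bs h}.
\]
Thus $Y>0$ if the first term is above $(\Delta+w(\cl T))/2$ and the maximum is below it. Each condition fails with probability at most $\exp(-(\Delta-w(\cl T))^2/8)$. Apply the first bound in \eqref{eq:gmt}.

(ii) Split $\bs G=[\bs G_1,\bs G_2]$, where $\bs G_1$ has $j$ columns, and put $\alpha:=(1-\|\bs a\|^2)^{1/2}\geq1-\kappa$. We need $X:=\min_{\|\bs h'\|\leq\alpha}\dist(\bs G_1\bs a+\bs G_2\bs h',\cl W)$ to vanish. Apply the second bound in \eqref{eq:gmt} to $\bs G_2$, conditionally on $\bs G_1$. Choosing $\bs h'=-\alpha\bs g'/\|\bs g'\|$ in $Y$ gives
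\[
Y\leq\big(\dist(\bs G_1\bs a+\alpha\bs g,\cl W)-\alpha\|\bs g'\|\big)_+ .
\]
The vector $\bs G_1\bs a+\alpha\bs g$ is standard Gaussian. Its distance to $\cl W$ is therefore at most $(1-5\kappa)\sqrt d$, except with probability $\eu^{-\kappa^2d/2}$. Moreover $\bs g'\in\bb R^{d-j}$, so
\[
\bb E\|\bs g'\|\geq\sqrt{d-j-1}\geq\sqrt{(1-3\kappa)d}\geq(1-2\kappa)\sqrt d .
\]
Hence $\|\bs g'\|\geq(1-3\kappa)\sqrt d$, except with probability $\eu^{-\kappa^2d/2}$. Since $(1-\kappa)(1-3\kappa)\geq1-5\kappa$, we get $\bb P[Y>0]\leq2\eu^{-\kappa^2d/2}$.
\end{proof}

The two lemmas show that a small Gaussian distance and a successful decoder exclude each other.

\begin{lemma}
\label{lem:exclusion}
Let $0<\kappa\leq1/32$, $d\geq1/\kappa$ and $0<\rho\leq1/2$. If a $d$-dimensional decoder has error at most $s$ with probability $S$, then
\[
\bb P\big[\Delta(\bs e,\rho)\leq(1-6\kappa)\sqrt d\,\big]\cdot\big(S-4\eu^{-\kappa^2d/2}\big)_+^{2/\kappa}\ \leq\ \Big(\frac{44\,s}{\kappa^{5/2}\rho}\Big)^d .
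\]
\end{lemma}

\begin{proof}
Set $t=\kappa/2$, $\beta=2/\kappa-1$ and $j=\lceil\kappa d\rceil$, so that $\beta j\geq d$. Let $\cl A\subset\sqrt\kappa\rho\,\bb B^j$ be a maximal set with mutual distances greater than $2s/t=4s/\kappa$. Comparing volumes gives $|\cl A|\geq\max\{1,(\kappa^{3/2}\rho/4s)^j\}$, whence $|\cl A|^\beta\geq(\kappa^{3/2}\rho/4s)^d$.

Let $L(\bs G,\bs e)$ count the points $\bs a\in\cl A$ that extend to a vector $\bs h=(\bs a,\bs h')\in\rho\bb B^d$ with $\bs G\bs h\in\cl W(\bs e)$. Let $S_{\bs G}\in[0,1]$ be the success probability of the decoder given $\bs G$. Any internal randomness of the decoder is conditioned on together with $\bs G$.

Given $\bs G$, the pair $(\bs z,\bs y)=(\bs z,\bs G\bs z-\bs e)$ has a log-concave density $p$ proportional to $\mathbf 1_{\bb B^d}(\bs z)\,\varphi(\bs G\bs z-\bs y)$. If $\|\bs z\|\leq1/2$, each extension $\bs h$ satisfies $\bs z+\bs h\in\bb B^d$ and $p(\bs z+\bs h,\bs y)\geq p(\bs z,\bs y)$. In that case $\Pi\geq L(\bs G,\bs e)$ in Lemma~\ref{lem:packing}. The event $\|\bs z\|\leq1/2$ has probability $2^{-d}$ and is independent of $(\bs G,\bs e)$. Applying that lemma for each $\bs G$ and averaging, we obtain
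\begin{equation}
\label{eq:SL}
\bb E_{\bs e}\bb E_{\bs G}\big[(S_{\bs G}\,L(\bs G,\bs e))^\beta\big]\leq(2\eu/t)^d=(4\eu/\kappa)^d .
\end{equation}

Now fix $\bs e$ with $\Delta(\bs e,\rho)\leq(1-6\kappa)\sqrt d$. By Lemma~\ref{lem:gauss}(ii), each $\bs a\in\cl A$ fails to extend with probability at most $4\eu^{-\kappa^2d/2}$. Summing over $\cl A$ gives $\bb E_{\bs G}[S_{\bs G}L]\geq|\cl A|\,(S-4\eu^{-\kappa^2d/2})_+$. By Jensen's inequality, the inner expectation in \eqref{eq:SL} is at least the $\beta$-th power of this quantity. The claim follows from the bound on $|\cl A|^\beta$, since $\beta\leq2/\kappa$ and $16\eu<44$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:oracle}]
Let $\kappa=\eta/32$. Then $w(\cl T)\leq(1+\eta)^{-1/2}\sqrt d\leq(1-8\kappa)\sqrt d$. We bound the failure probability by $16\eu^{-\kappa^2d/2}$, so we may assume that $4\eu^{-\kappa^2d/2}\leq1/4$. This implies $d\geq5/\kappa^2$.

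Fix $s>\varepsilon_d$ and put $\rho:=400\kappa^{-5/2}s$. Suppose first that $\rho\leq1/2$. Some decoder has $S\geq1/2$, so Lemma~\ref{lem:exclusion} gives
\[
\bb P\big[\Delta(\bs e,\rho)\leq(1-6\kappa)\sqrt d\,\big]\leq4^{2/\kappa}(0.11)^d\leq\eu^{-d}.
\]
For any other $\bs e$ we have $\Delta(\bs e,\rho)-w(\cl T)>2\kappa\sqrt d$. By Lemma~\ref{lem:gauss}(i), all $\bs h\in\cl T$ with $\bs\Phi\bs h\in\cl W(\bs e)$ then satisfy $\|\bs h\|<\rho$, except with probability $4\eu^{-\kappa^2d/2}$. If instead $\rho>1/2$, every $\bs h\in2\bb B^N$ satisfies $\|\bs h\|<4\rho$.

In both cases, $\|\bs h\|\leq1600\kappa^{-5/2}s$ holds for all the vectors in the statement, with the required probability. Let $s$ decrease to $\varepsilon_d$.
\end{proof}

\subsection{Value of the Oracle Error}

Let $p_\rho$ be the density of $\bs e+\rho\bs g$. It is smooth, positive and log-concave, and its Fisher information is $I(\bs e+\rho\bs g):=\int\|\nabla\log p_\rho\|^2p_\rho$. Define
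\[
\nu(\rho):=\rho^2\,I(\bs e+\rho\bs g),\qquad\varrho(m):=\inf\{\rho>0:\nu(\rho)\geq m\},
\]
with $\inf\emptyset=\infty$. One can read $\nu(\rho)$ as the effective number of directions in which the observations resolve a random displacement of size $\rho$ per entry.

\begin{theorem}[Fisher information formula]
\label{thm:fisher}
For every $\bs e\in\bb R^M$ with a log-concave density and every integer $d\geq C$,
\[
c\,\min\{1,\varrho(cd)\}\ \leq\ \varepsilon_d\ \leq\ C\varrho(Cd).
\]
\end{theorem}

We use three classical facts~\cite{DCT}. First, differentiating the convolution gives
\begin{equation}
\label{eq:score}
\bs b:=\bb E[\bs g\,|\,\bs e+\rho\bs g]=-\rho\nabla\log p_\rho(\bs e+\rho\bs g),\qquad\text{so that}\qquad\bb E\|\bs b\|^2=\bb E\scp{\bs b}{\bs g}=\nu(\rho).
\end{equation}
Second, $I(\bs e+\rho\bs g)$ is nonincreasing in $\rho$. Third, de Bruijn's identity reads
\begin{equation}
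\label{eq:bruijn}
J(\rho):=\ent(\bs e+\rho\bs g)-\ent(\bs e)=\int_0^\rho t\,I(\bs e+t\bs g)\,\ud t .
\end{equation}
We also use Gr\"unbaum's inequality: a log-concave law gives mass at least $1/\eu$ to every closed half-space containing its mean~\cite{LV}.

\begin{lemma}
\label{lem:fisher}
For every $\rho>0$,
\[
\text{(i)}\quad\bb P\big[\Delta(\bs e,\rho)\leq\sqrt{2\nu(\rho)}+3\big]\geq\tfrac16,
\qquad\qquad
\text{(ii)}\quad\bb E\,\Delta(\bs e,10\rho)^2\geq\tfrac14\nu(\rho)-1 .
\]
\end{lemma}

\begin{proof}
Write $\bs r:=\bs e+\rho\bs g$ and $\nu=\nu(\rho)$.

(i) Given $\bs r$, the vector $\bs e$ has a log-concave density with mean $\bar{\bs e}=\bs r-\rho\bs b$. The convex set $\{\varphi>\varphi(\bar{\bs e})\}$ does not contain $\bar{\bs e}$, so it lies on one side of a hyperplane through $\bar{\bs e}$. Gr\"unbaum's inequality gives $\bb P[\varphi(\bs e)\leq\varphi(\bar{\bs e})\,|\,\bs r]\geq1/\eu$. On this event, $\bar{\bs e}-\bs e\in\cl W(\bs e)$, and thus
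\[
\dist(\bs g,\rho^{-1}\cl W(\bs e))\leq\|\bs g-(\bar{\bs e}-\bs e)/\rho\|=\|\bs b\| .
\]
The event $\|\bs b\|^2\leq2\nu$ depends only on $\bs r$, and has probability at least $1/2$ by Markov's inequality. So the distance is at most $\sqrt{2\nu}$ with probability at least $1/(2\eu)$. By Gaussian concentration, it is below $\Delta(\bs e,\rho)-3$ with probability at most $\eu^{-9/2}$. Finally, $1/(2\eu)-\eu^{-9/2}>1/6$.

(ii) Suppose first that $\bs e$ is uniform on a convex body $\cl K$. Let $\bs x\in\cl K$ and $\bs m:=(\bs e+\bs x)/2$. If $\bs e-2\rho\bs u\in\cl K$ for some vector $\bs u$, then $\bs m-\rho\bs u\in\cl K$ by convexity. Integrating over a standard Gaussian $\bs u$ yields
\[
p_\rho(\bs m)\geq p_{2\rho}(\bs e).
\]
The function $-\log p_\rho$ is convex, its gradient at $\bs r$ is $\bs b/\rho$, and $\bs m-\bs r=(\bs x-\bs e)/2-\rho\bs g$. Therefore
\[
\frac{\scp{\bs b}{\bs x-\bs e}}{2\rho}-\scp{\bs b}{\bs g}\ \leq\ -\log p_\rho(\bs m)+\log p_\rho(\bs r)\ \leq\ -\log p_{2\rho}(\bs e)+\log p_\rho(\bs r).
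\]
The right-hand side does not depend on $\bs x$. By Jensen's inequality, $-\bb E\log p_{2\rho}(\bs e)\leq-\bb E\log p_{2\rho}(\bs e+2\rho\bs g)$. The expectation of the right-hand side is thus at most
\[
\ent(\bs e+2\rho\bs g)-\ent(\bs e+\rho\bs g)\leq I(\bs r)\int_\rho^{2\rho}t\,\ud t=\tfrac32\nu .
\]
With \eqref{eq:score}, this gives $\bb E\max_{\bs x\in\cl K}\scp{\bs b}{\bs x-\bs e}\leq5\rho\nu$. Let $Z:=\dist(\bs g,(\cl K-\bs e)/(10\rho))$. Then
\[
\bb E\big[Z\|\bs b\|\big]\geq\bb E\scp{\bs b}{\bs g}-\frac1{10\rho}\,\bb E\max_{\bs x\in\cl K}\scp{\bs b}{\bs x-\bs e}\geq\frac\nu2 ,
\]
and the Cauchy--Schwarz inequality gives $\bb E Z^2\geq\nu/4$.

In general, draw $\tau$ uniformly in $(0,\varphi(\bs e))$. Given $\tau$, the vector $\bs e$ is uniform on the convex body $\cl K_\tau:=\{\varphi\geq\tau\}$, and $\cl W(\bs e)\subset\cl K_\tau-\bs e$. Applying the previous case conditionally on $\tau$, and then Jensen's inequality, we find
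\[
\bb E\dist\big(\bs g,(10\rho)^{-1}\cl W(\bs e)\big)^2\geq\tfrac14\,\bb E\big\|\bb E[\bs g\,|\,\bs r,\tau]\big\|^2\geq\tfrac14\,\bb E\|\bs b\|^2=\tfrac14\nu .
\]
Given $\bs e$, the distance has variance at most $1$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:fisher}]
We record two implications. They hold for all integers $k\geq k_0$, with universal constants $k_0$ and $c_0>0$ such that $\eu^{-c_0k_0}<1/2$.
\begin{enumerate}
\item[(A)] If $\rho\leq1/2$ and $\bb P[\Delta(\bs e,\rho)\leq\sqrt k/2]\geq1/6$, then every $k$-dimensional decoder has error at most $c_0\rho$ with probability at most $\eu^{-c_0k}$.
\item[(B)] For every $s>0$, some $k$-dimensional decoder has error at most $s$ with probability at least $\frac34\,\bb P[\Delta(\bs e,s)>2\sqrt k]$.
\end{enumerate}
For (A), apply Lemma~\ref{lem:exclusion} with $\kappa=1/32$. If $c_0$ is small enough, it gives $S\leq4\eu^{-k/2048}+(6\eu^{-k})^{1/64}$. For (B), take the maximizer of the likelihood over $\bb B^k$ of smallest norm. Its error $\bs h$ satisfies $\bs G\bs h\in\cl W(\bs e)$. Apply Lemma~\ref{lem:gauss}(i) to the cone $\bb R^k$, whose width is at most $\sqrt k$, and use $4\eu^{-k/8}\leq1/4$.

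\emph{Lower bound.} Let $d\geq\max\{k_0,144\}$ and $\rho<\min\{1/2,\varrho(d/32)\}$. Then $\nu(\rho)<d/32$, so $\sqrt{2\nu(\rho)}+3\leq\sqrt d/2$. Lemma~\ref{lem:fisher}(i) and (A) give $\varepsilon_d\geq c_0\rho$.

\emph{Upper bound.} Let $d\geq k_0$ and $0<s<\varepsilon_d/2$, so that $s\leq1/2$. No $d$-dimensional decoder has error at most $s$ with probability $1/2$ or more. By (B), $\bb P[\Delta(\bs e,s)\leq2\sqrt d]>1/3$. The hypothesis of (A) therefore holds with $\rho=s$ for every $k\geq16d$. Combining its conclusion with (B) at accuracy $c_0s$, we get
\[
\bb P\big[\Delta(\bs e,c_0s)^2>4k\big]\leq\tfrac43\,\eu^{-c_0k}\qquad\text{for all integers }k\geq16d .
\]
Summing these tails yields $\bb E\,\Delta(\bs e,c_0s)^2\leq64d+C$. By Lemma~\ref{lem:fisher}(ii), $\nu(c_0s/10)<C_1d$ for a universal $C_1$. This holds for all $0<s<\varepsilon_d/2$, so $\varrho(C_1d)\geq c_0\varepsilon_d/20$.
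\end{proof}

\section{Consistent Basis Pursuit}
\label{sec:cobp}

We return to the quantized model \eqref{eq:qcs}, and distinguish two cases according to the presence of noise before the quantizer.

\subsection{Noiseless Quantization}

When $\bs n=\bs 0$, the program of~\cite{CoBP} extends to any cell $\cl V$:
\[
\bs x^*\in\argmin_{\bs u\in\bb B^N}\|\bs u\|_\sharp\quad\text{s.t.}\quad\bs\Phi\bs u+\bs\xi-\bs q\in\cl V.\tag{CoBP}
\]
It is convex and has no tuning parameter. For scalar and noise-shaping quantizers, the constraint consists of $2M$ linear inequalities.

\begin{corollary}
\label{cor:cobp}
Let $\bs n=\bs 0$, $\bs x_0\in\bb B^N$ and $\eta\in(0,1]$, and let $d\geq(1+\eta)\,w(\cl D(\bs x_0))^2$ be a positive integer. With probability at least $1-16\exp(-c\eta^2d)$, every solution of CoBP satisfies
\[
\|\bs x^*-\bs x_0\|\leq C\eta^{-5/2}\,\varepsilon_d .
\]
If moreover $d\geq C$, the right-hand side is at most $C\eta^{-5/2}\varrho(Cd)$.
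\end{corollary}

\begin{proof}
The signal $\bs x_0$ is feasible, so $\bs h=\bs x^*-\bs x_0$ belongs to $\cl D(\bs x_0)\cap2\bb B^N$. The constraint says that $\bs e+\bs\Phi\bs h\in\cl V$, that is, $\bs\Phi\bs h\in\cl W(\bs e)$. Apply Thms.~\ref{thm:oracle} and~\ref{thm:fisher}.
\end{proof}

For matrices of rank at most $r$, the error of CoBP is thus $O(\varepsilon_{12nr})$, while no decoder can guarantee less than $\varepsilon_{nr}$. Whenever $\varepsilon_{12nr}\lesssim\varepsilon_{nr}$, CoBP is minimax optimal up to a constant. For sparse vectors, the two dimensions are $CK\log(\eu N/K)$ and $K$.

Compressible signals are covered as well. Let $\sigma_K$ be the $\ell_1$-distance from $\bs x_0$ to the $K$-sparse vectors. The inequality $\|\bs x^*\|_1\leq\|\bs x_0\|_1$ implies $\|\bs h\|_1\leq2\sqrt K\|\bs h\|+2\sigma_K$. So either $\|\bs h\|\leq\sigma_K/\sqrt K$, or $\bs h$ lies in the cone $\{\|\bs h\|_1\leq4\sqrt K\|\bs h\|\}$, whose squared width is $O(K\log(\eu N/K))$~\cite{PV}. For $d\geq CK\log(\eu N/K)$, Thm.~\ref{thm:oracle} then gives
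\[
\|\bs x^*-\bs x_0\|\lesssim\varepsilon_d+\sigma_K/\sqrt K
\]
with probability at least $1-16\eu^{-cd}$.

The failure probability in Thm.~\ref{thm:oracle} is small enough for a union bound. One draw of $(\bs\Phi,\bs\xi)$ can therefore serve a whole signal set, at the price of a larger $d$.

\begin{corollary}
\label{cor:uniform}
Let $\bs n=\bs 0$ and $r_0\bb B^M\subset\cl V$. Let $\cl X\subset\bb B^N$, and let $\cl T$ be a closed cone containing $\cl D(\bs x)$ for all $\bs x\in\cl X$. Suppose that $\cl X$ is covered by $\mathsf N$ balls of radius $r_0/(2M(\sqrt M+\sqrt N))$, and let $d\geq\max\{1,\,2w(\cl T)^2,\,C\log\mathsf N\}$ be an integer. With probability at least $1-C\eu^{-cd}-\eu^{-(M+N)/2}$, CoBP satisfies $\|\bs x^*-\bs x_0\|\leq C\varepsilon_d$ for all $\bs x_0\in\cl X$ simultaneously.
\end{corollary}

\begin{proof}
Let $\rho$ be any number above the bound of Thm.~\ref{thm:oracle} for $\eta=1$. We show that all errors are at most $2\rho$, which is trivial unless $\rho<1$. Let $\cl B$ be the set of $\bs v\in\cl V$ such that $\bs v+\bs\Phi\bs h\in\cl V$ for some $\bs h\in\cl T$ of norm $\rho$. By that theorem, $\bb E\vol\cl B\leq16\eu^{-cd}\vol\cl V$.

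Put $\theta:=1+1/M$. Except with probability $\eu^{-(M+N)/2}$, the operator norm of $\bs\Phi$ is at most $2(\sqrt M+\sqrt N)$. Assume this, and suppose that some $\bs x_0\in\cl X$, with observation $\bs q$, has an error above $2\rho$. By convexity, there is $\bs h\in\cl T$ of norm $\theta\rho$ such that both $\bs\Phi\bs x_0+\bs\xi-\bs q$ and $\bs\Phi(\bs x_0+\bs h)+\bs\xi-\bs q$ lie in $\cl V$.

Let $\bs x'$ be the center of a covering ball containing $\bs x_0$. Then $\bs\Phi(\bs x'-\bs x_0)\in\cl V/M$. Hence $\bs v:=\bs\Phi\bs x'+\bs\xi-\bs q$ and $\bs v+\bs\Phi\bs h$ both lie in $\theta\cl V$. This means that $\bs v\in\theta\cl B$, and so $\bs\Phi\bs x'+\bs\xi\in\Lambda+\theta\cl B$. Given $\bs\Phi$ and for a fixed center, this last event has probability at most $\theta^M\vol\cl B/\vol\cl V\leq\eu\vol\cl B/\vol\cl V$. Take expectations, sum over the $\mathsf N$ centers, and let $\rho$ decrease to its limit.
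\end{proof}

With the usual covering and width estimates~\cite{FR,CP,PV}, one can take $d\asymp K\log(\eu MN(1+1/r_0))$ for $K$-sparse vectors, and $d\asymp nr\log(\eu MN(1+1/r_0))$ for matrices of rank at most $r$.

\subsection{Noise before Quantization}

When $\bs n\neq\bs 0$, the signal need not be feasible for CoBP. We then maximize the likelihood, as in~\cite{ZBC}, under a norm constraint:
\[
\bs x^*\in\argmax_{\bs u\in\bb B^N}\ \log\varphi(\bs\Phi\bs u-\bs y)\quad\text{s.t.}\quad\|\bs u\|_\sharp\leq\|\bs x_0\|_\sharp.\tag{ML}
\]
This program is also convex. It requires the noise density and, like the generalized Lasso of~\cite{TR}, the value of $\|\bs x_0\|_\sharp$.

\begin{corollary}
\label{cor:ml}
In the model \eqref{eq:lin}, with any noise $\bs e$ that has a log-concave density and is independent of the Gaussian matrix $\bs\Phi$, the bounds of Cor.~\ref{cor:cobp} hold for every solution of ML.
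\end{corollary}

\begin{proof}
Since $\bs x_0$ is feasible, $\bs h=\bs x^*-\bs x_0$ satisfies $\varphi(\bs e+\bs\Phi\bs h)\geq\varphi(\bs e)$. The constraints give $\bs h\in\cl D(\bs x_0)\cap2\bb B^N$. Apply Thms.~\ref{thm:oracle} and~\ref{thm:fisher}.
\end{proof}

\section{Explicit Error Decays}
\label{sec:examples}

By the previous results, finding an error rate amounts to estimating one Fisher information. We do this in three settings. The estimator is CoBP when $\bs n=\bs 0$, and ML otherwise.

\subsection{Scalar Quantization with Gaussian Noise}

Let $\cl Q$ be the scalar quantizer of step $\delta$, and let $\bs n$ have i.i.d.\ $\cl N(0,\sigma^2)$ entries, with $\sigma\geq0$.

\begin{corollary}
\label{cor:scalar}
Consider the $K$-sparse vectors of $\bb B^N$, with $N\geq8K$, the $\ell_1$-norm and $m:=K\log(N/K)$. Alternatively, consider the $n\times n$ matrices of $\bb B^{n^2}$ of rank at most $r\leq n$, with the nuclear norm and $m:=nr$. Assume $C\leq m\leq cM$, and set
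\[
R:=\delta\,\frac mM+\sqrt{\sigma(\sigma+\delta)\,\frac mM}\, .
\]
For each such signal, $\|\bs x^*-\bs x_0\|\leq C\min\{1,R\}$ with probability at least $1-16\eu^{-cm}$. Conversely, for every decoder there is such a signal whose error is at least $c\min\{1,R\}$ with probability at least $1/2$.
\end{corollary}

\begin{proof}
The entries of $\bs e+\rho\bs g$ are independent. Each is the sum of a uniform variable and a Gaussian one of variance $\tau^2:=\sigma^2+\rho^2$. We claim that their Fisher information satisfies $I_1\asymp1/(\tau(\tau+\delta))$. For $\tau\geq\delta$, this follows from $1/(\tau^2+\delta^2/12)\leq I_1\leq1/\tau^2$.

For $\tau\leq\delta$, let $\gamma$ be the standard normal density and put $v=(x-\delta/2)/\tau$. The density $p$ of one entry is even, and for $x\geq0$,
\[
p(x)=\frac1\delta\int_v^{v+\delta/\tau}\gamma,\qquad|p'(x)|=\frac{\gamma(v)-\gamma(v+\delta/\tau)}{\delta\tau}.
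\]
Thus $p(x)\geq\gamma(v)\eu^{-|v|-1/2}/\delta$ and $|p'(x)|\leq\gamma(v)/(\delta\tau)$, which gives $I_1\lesssim1/(\delta\tau)$. For the reverse bound, use $p\leq1/\delta$, together with $|p'(x)|\geq(\gamma(v)-\gamma(v+1))/(\delta\tau)$ for $v\in[0,1]$. This proves the claim. With $a:=\sigma(\sigma+\delta)$, we obtain
\[
\nu(\rho)\asymp\frac{M\rho^2}{a+\rho\delta+\rho^2},\qquad\text{hence}\qquad\varrho(m')\asymp\delta\,\frac{m'}M+\sqrt{a\,\frac{m'}M}\quad\text{for }m'\leq cM .
\]
The upper bound follows from Cors.~\ref{cor:cobp} and~\ref{cor:ml} with $\eta=1$ and $d\asymp m$. The lower bound for matrices follows from Thm.~\ref{thm:fisher} with $d=nr$.

For sparse vectors, there are at least $(N/4K)^{K/2}\geq\eu^{m/6}$ supports of size $K$ whose pairwise intersections are smaller than $K/2$~\cite[Lemma~10.12]{FR}. Scale their indicator vectors to norm $\rho:=\min\{1,R/A\}$, with $A$ a large constant. Their mutual distances exceed $\rho$. If $\bs x_0$ is uniform among them, its mutual information with $\bs y$ given $\bs\Phi$ is $\ent(\bs y\,|\,\bs\Phi)-\ent(\bs e)\leq\ent(\bs y)-\ent(\bs e)=J(\rho)$. By \eqref{eq:bruijn},
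\[
J(\rho)\lesssim\int_0^\rho\frac{Mt}{a+t\delta}\,\ud t\leq\frac{M\rho^2}{a+\rho\delta}\lesssim\frac mA .
\]
For $A$ and $m$ large enough, Fano's inequality shows that any decoder has error at least $\rho/2$ with probability at least $1/2$.
\end{proof}

For $\sigma=0$, this accounts for the decay close to $M^{-1}$ observed in~\cite{CoBP}. The corollary also shows that this decay persists up to a noise level $\sigma\asymp\delta m/M$. For $\delta m/M\lesssim\sigma\lesssim\delta$, the optimal error is of order $\sqrt{\sigma\delta m/M}$, capped at one. This is smaller, by a factor $\sqrt{\sigma/\delta}$, than the rate $\delta\sqrt{m/M}$ that~\cite{TR} guarantees even without noise.

\subsection{Lattice Vector Quantization}

Let $\lambda_1\leq\dots\leq\lambda_M$ be the eigenvalues of the covariance of $\bs e$, and let $v^2$ be their mean. The Cram\'er--Rao inequality and convexity give
\begin{equation}
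\label{eq:cr}
\nu(\rho)\geq\sum_{j=1}^M\frac{\rho^2}{\lambda_j+\rho^2}\geq\frac{M\rho^2}{v^2+\rho^2}.
\end{equation}
Hence $\varrho(m)\leq v\sqrt{2m/M}$ for $m\leq M/2$. Up to constants, no log-concave noise is worse than white Gaussian noise of the same power.

Good vector quantizers attain this worst case. Let $\bs n=\bs 0$, and let $\cl L:=\frac M2\log(2\pi\eu v^2)-\log\vol\cl V$ be the space-filling loss of the cell. The monotonicity of $I$ in \eqref{eq:bruijn} and the Gaussian bound on entropy give
\[
\nu(\rho)\leq2J(\rho)\leq2\cl L+M\rho^2/v^2 .
\]
Therefore $\varrho(m)\asymp v\sqrt{m/M}$ for $4\cl L\leq m\leq M/2$.

Lattices with the smallest normalized second moment have $\cl L=O(\log M)$~\cite{ZF}. Scale such a lattice so that $\vol\cl V=\delta^M$, which gives $v\asymp\delta$. For $C\log(\eu M)\leq K\leq cM$, Thm.~\ref{thm:fisher} shows that no decoder does better than $c\min\{1,\delta\sqrt{K/M}\}$ on $K$-sparse vectors, even if it knows the support. The scalar quantizer has the same cell volume, and CoBP reaches $O(\delta K\log(N/K)/M)$ with it. So the dithered lattices that best approximate the \emph{measurements} are polynomially worse than scalar quantization for estimating the \emph{signal}, once $M\gg K\log^2(N/K)$.

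\subsection{Noise Shaping}

For the greedy $\Sigma\Delta$ scheme of order $\ell$, with Gaussian noise of variance $\sigma^2$, the covariance of $\bs e$ is $\frac{\delta^2}{12}\bs D^\ell(\bs D^\ell)^T+\sigma^2\,\mathrm{Id}$. The $j$-th smallest singular value of $\bs D^\ell$ is at most $(3\pi\ell j/M)^\ell$~\cite[Prop.~6]{SWY}. Take $j=\lceil2m\rceil\leq M$ and $\rho^2=\lambda_j$ in \eqref{eq:cr}. Then $\nu(\rho)\geq m$, so for $m\geq1$,
\[
\varrho(m)\leq C_\ell\,\delta\,(m/M)^\ell+\sigma ,
\]
where $C_\ell$ depends only on $\ell$. For $K$-sparse signals, this bounds the error up to a constant, with $m\asymp K\log(\eu N/K)$. It should be compared with the bound $\delta(m/M)^{\ell-1/2}+\epsilon\sqrt{M/m}$ of~\cite{SWY}, for noise entries bounded by $\epsilon$. That result needs no dither and allows sub-Gaussian matrices, finite alphabets and adversarial noise. Our estimate of $\varrho$ uses only the covariance, and we do not claim that it is sharp. Cors.~\ref{cor:cobp} and~\ref{cor:ml} guarantee the oracle error whatever its exact value.

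\section{Conclusion}

For Gaussian sensing and any dithered quantizer with convex lattice cells, CoBP matches the best decoder for a known subspace of dimension $(1+\eta)w^2$, up to a factor depending only on $\eta$. Norm-constrained maximum likelihood does the same under any log-concave noise. Up to universal constants, the oracle error is given by the equation $\rho^2I(\bs e+\rho\bs g)=d$, so that quantizers can be compared through their smoothed Fisher information. The proofs rely on Gaussian matrices and on a dither known to the decoder, and they do not cover saturating quantizers such as the 1-bit one. It remains open whether the knowledge of $\|\bs x_0\|_\sharp$ can be removed for general log-concave noise.

\begin{thebibliography}{99}
\small

\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~B. McCoy and J.~A. Tropp, ``Living on the edge: phase transitions in convex programs with random data,'' \emph{Inf. Inference}, 2014.

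\bibitem{BKMMZ} J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane and L.~Zdeborov\'a, ``Optimal errors and phase transitions in high-dimensional generalized linear models,'' \emph{Proc. Natl. Acad. Sci. USA}, 2019.

\bibitem{BBEY} D.~Bean, P.~J. Bickel, N.~El~Karoui and B.~Yu, ``Optimal M-estimation in high-dimensional regression,'' \emph{Proc. Natl. Acad. Sci. USA}, 2013.

\bibitem{CP} E.~J. Cand\`es and Y.~Plan, ``Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements,'' \emph{IEEE Trans. Inf. Theory}, 2011.

\bibitem{CRPW} V.~Chandrasekaran, B.~Recht, P.~A. Parrilo and A.~S. Willsky, ``The convex geometry of linear inverse problems,'' \emph{Found. Comput. Math.}, 2012.

\bibitem{CY} J.~Chen and M.~Yuan, ``Optimal quantized compressed sensing via projected gradient descent,'' arXiv:2407.04951.

\bibitem{DCT} A.~Dembo, T.~M. Cover and J.~A. Thomas, ``Information theoretic inequalities,'' \emph{IEEE Trans. Inf. Theory}, 1991.

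\bibitem{FR} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.

\bibitem{Gardner} R.~J. Gardner, ``The Brunn--Minkowski inequality,'' \emph{Bull. Amer. Math. Soc.}, 2002.

\bibitem{Gordon} Y.~Gordon, ``On Milman's inequality and random subspaces which escape through a mesh in $\bb R^n$,'' in \emph{Geometric Aspects of Functional Analysis}, Springer, 1988.

\bibitem{GVT} V.~K. Goyal, M.~Vetterli and N.~T. Thao, ``Quantized overcomplete expansions in $\bb R^N$: analysis, synthesis, and algorithms,'' \emph{IEEE Trans. Inf. Theory}, 1998.

\bibitem{GLPV} S.~Gupta, J.~C.~H. Lee, E.~Price and P.~Valiant, ``Finite-sample maximum likelihood estimation of location,'' \emph{NeurIPS}, 2022.

\bibitem{Jac} L.~Jacques, ``Error decay of (almost) consistent signal estimations from quantized Gaussian random projections,'' arXiv:1406.0022.

\bibitem{LV} L.~Lov\'asz and S.~Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Structures Algorithms}, 2007.

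\bibitem{CoBP} A.~Moshtaghpour, L.~Jacques, V.~Cambareri, K.~Degraux and C.~De~Vleeschouwer, ``Consistent basis pursuit for signal and matrix estimates in quantized compressed sensing,'' arXiv:1507.08268.

\bibitem{PV} Y.~Plan and R.~Vershynin, ``Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach,'' \emph{IEEE Trans. Inf. Theory}, 2013.

\bibitem{SWY} R.~Saab, R.~Wang and \"O.~Y{\i}lmaz, ``Quantization of compressive samples with stable and robust recovery,'' arXiv:1504.00087.

\bibitem{TAH} C.~Thrampoulidis, E.~Abbasi and B.~Hassibi, ``Precise error analysis of regularized M-estimators in high dimensions,'' \emph{IEEE Trans. Inf. Theory}, 2018.

\bibitem{TOH} C.~Thrampoulidis, S.~Oymak and B.~Hassibi, ``The Gaussian min-max theorem in the presence of convexity,'' arXiv:1408.4837.

\bibitem{TR} C.~Thrampoulidis and A.~S. Rawat, ``The generalized Lasso for sub-Gaussian measurements with dithered quantization,'' arXiv:1807.06976.

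\bibitem{YN} Y.~Yi and M.~Neykov, ``Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise,'' arXiv:2108.07630.

\bibitem{ZF} R.~Zamir and M.~Feder, ``On lattice quantization noise,'' \emph{IEEE Trans. Inf. Theory}, 1996.

\bibitem{ZBC} A.~Zymnis, S.~Boyd and E.~J. Cand\`es, ``Compressed sensing with quantized measurements,'' \emph{IEEE Signal Process. Lett.}, 2010.

\end{thebibliography}

\end{document}
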